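# One Inequality and One Scoring Step: A Short Proof of Likelihood Inference for Latent Space Models of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models describe a network through one low-dimensional vector per node. For the inner-product model with independent edges, Tian, Sun and He (2026) showed that the constrained maximum likelihood estimator is, with high probability, unique up to rotation and uniformly consistent, and that it is asymptotically normal. Their theorem needs no eigengap. It assumes a fixed latent dimension, bounded and well-conditioned parameters, and a smooth, locally strongly concave edge log likelihood. We give a short, self-contained proof of the full theorem. A deterministic growth inequality places every maximizer close to the point reached by one Fisher scoring step from the truth, and scalar concentration controls that point. The proof uses no augmented likelihood, no row-sum bound on an inverse Hessian, and no leave-one-out estimator. It also improves the uniform rate from $n^{-1/2}\log n$ to $(\log n/n)^{1/2}$ and shows that the original tail assumption is redundant. The same inequality yields their linear convergence theorem for projected gradient descent with line search, started from a centered, bounded and consistent estimate.

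## 1. Introduction

Network data record interactions among pairs of units, and latent space models [7] explain these interactions by unobserved positions of the units. In the inner-product model [11], the law of an edge depends on two degree parameters and on the inner product of two latent vectors. Uncertainty about the fitted vectors is difficult to quantify. Their number grows with the network, they are identified only up to rigid motions, and the log likelihood is not concave in them.

One line of research treats random dot product graphs through spectral estimators and their refinements [1, 19]. A second treats general edge distributions through the maximum likelihood estimator (MLE). Li, Wu, Cui, Xu and Zhu [9] proved uniform consistency and asymptotic normality of a constrained MLE, with main results that assume distinct limiting eigenvalues. Tian, Sun and He [14] removed that assumption and showed that a practical algorithm converges to the MLE. Later work covers multilayer networks [18] and factor models with missing entries [8].

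The main difficulty in the second line is to pass from an error averaged over nodes to the error at each node. The existing arguments do so by studying the fine structure of a large inverse Hessian, by introducing localized estimators, or by following leave-one-out copies of an algorithm. We show that the main theorem of [14] needs none of these devices. Under Conditions 1 and 2 below, which are implied by the assumptions of [14], our contributions are as follows.

1. *A growth inequality.* After Procrustes alignment, the negative log likelihood exceeds its tangent plane at any point near the truth by a quadratic term. The inequality holds over the whole bounded parameter set, so no preliminary consistency theorem is required.
2. *MLE theory.* Applying the inequality at one explicit point gives the uniform error bound, and applying it at the MLE gives uniqueness. One row of the score equation then gives normality. This proves Theorem 1 of [14] in full, with a sharper rate and a uniform linear expansion.
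3. *Algorithmic convergence.* The same inequality gives Theorem 2 of [14], on projected gradient descent from a centered, bounded and consistent start with initial step size of order $1/n$.

Section 2 sets up the model, and Section 3 reviews the earlier arguments and the ideas we borrow. Sections 4 and 5 state the results for the MLE and for the algorithm. Section 6 discusses their scope. Complete proofs are in the Supplementary Material that follows.

*Notation.* We write $\|\cdot\|_2$ for the Euclidean norm. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$ are the Frobenius and operator norms, and $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a row. The $i$th row of a matrix $V\in\mathbb R^{n\times(k+1)}$ is written as a column vector $v_i$, and similarly for other letters. We put $\mathcal B_b=\{V:\|V\|_{2\to\infty}\le b\}$. The orthogonal group is $\mathcal O(k)$, the all-ones vector is $1_n$, and $\succeq$ is the semidefinite order.

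## 2. Latent Space Model

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes without self-loops. Node $i$ has a latent vector $z_i\in\mathbb R^k$, where $k$ is fixed, and a degree parameter $\alpha_i\in\mathbb R$. Put
$$y_i=(z_i^\top,\alpha_i)^\top,\qquad w_i=(z_i^\top,1)^\top,\qquad Y=[Z,\alpha]\in\mathbb R^{n\times(k+1)}.$$
Let $\{p(\cdot\mid\theta):\theta\in\mathbb R\}$ be probability densities with respect to a common measure. The edges $A_{ij}=A_{ji}$, $i<j$, are independent, with
$$A_{ij}\sim p(\cdot\mid\Theta_{ij}(Y)),\qquad \Theta(Y)=ZZ^\top+\alpha1_n^\top+1_n\alpha^\top. \tag{1}$$
The data are generated from a deterministic $Y^\star$, and a star marks quantities evaluated there.

The matrix $\Theta(Y)$ is unchanged when $Z$ is replaced by $ZQ$ with $Q\in\mathcal O(k)$. It is also unchanged by the recentering map
$$z_i\mapsto z_i-\bar z,\qquad \alpha_i\mapsto\alpha_i+\langle\bar z,z_i\rangle-\|\bar z\|_2^2/2,\qquad \bar z=n^{-1}\textstyle\sum_jz_j. \tag{2}$$
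We call $Y$ *centered* if $1_n^\top Z=0$.

**Condition 1 (True parameters).** $Y^\star$ is centered, and for constants $M_1,M_2>0$,
$$\|Z^\star\|_{2\to\infty}\le M_1,\qquad\|\alpha^\star\|_\infty\le M_1,\qquad Z^{\star\top}Z^\star\succeq M_2n\,\mathrm I_k.$$

This is Condition 1 of [14], without its normalization that $Z^{\star\top}Z^\star$ be diagonal. Eigenvalues may be repeated.

## 3. Existing Analyses and Related Ideas

### 3.1. Constrained Maximum Likelihood Estimator

The classical argument expands the score at the MLE and inverts the Hessian. Here the Fisher information is singular, and the MLE is not known in advance to lie inside its constraints. Moreover, an operator-norm bound on an inverse Hessian does not directly control individual rows of the error.

Li et al. [9] add a Lagrange-type penalty to remove the singularity. They establish the first-order condition, carry out a matrix 1-norm analysis of the adjusted Hessian, and separate the contributions of diagonal and off-diagonal blocks to its inverse. Tian et al. [14] expand an augmented score with a different penalty, built from the symmetry that Procrustes alignment induces. Cui and Xu [5] use the same symmetry penalty to obtain local strong convexity for general low-rank losses.

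For a multilayer model with a different normalization, Xie and Huang [18] use a Cayley chart. They maximize the likelihood over a neighborhood of the truth, and then show that this maximizer is interior and agrees with the MLE. Their uniform rate has the factor $\sqrt{\log n}$ that we obtain below. These summaries, and our comparisons, rest on the authors' own descriptions of their proofs.

### 3.2. Gradient Descent and Linearization

Another route follows gradient descent together with its leave-one-out copies [10]. In this way Huang and Gu [8] obtain a uniform row-wise expansion of the algorithm's output, in the more demanding setting of exponential-family factor models with missing data.

Our proof combines several known ideas.

- Comparing an estimator with a one-step approximation is classical [16]. The closest use we know is by Han, Luo and Xu [6], who use a linearized estimator to prove uniform consistency in the Bradley–Terry model, where the log likelihood is concave.
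- Locating an exact low-rank optimizer by exhibiting a point with small gradient is central in [3].
- Transferring convexity in a matrix to its factors goes back at least to [2, 4], and appears for this model in [11]. Our Lemma 1 is a variant of the factor perturbation bound of [15].
- Conditioning on the edges at one node comes from leave-one-out analysis. We apply it only to a linear statistic.

What we add is a combination of these ideas that handles nonconvexity, the constraints and the row-wise error in a single comparison.

## 4. Maximum Likelihood Estimator without Augmentation

Write $\ell(\theta;x)=\log p(x\mid\theta)$. As in [14], let $\hat Y=[\hat Z,\hat\alpha]$ be any solution of
$$\min_Y\ L(Y):=-\sum_{i<j}\ell(\Theta_{ij}(Y);A_{ij})\quad\text{subject to}\quad\|Z\|_{2\to\infty}\le M,\quad\|\alpha\|_\infty\le M,\quad1_n^\top Z=0. \tag{3}$$

### 4.1. Procrustes Alignment and One Scoring Step

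For a centered $Y$, choose $Q\in\mathcal O(k)$ minimizing $\|Z-Z^\star Q\|_{\mathrm F}$, and set $Y_q=[ZQ^\top,\alpha]$. This operation preserves $L$, the row norms, and feasibility in (3). Define the linear space
$$\mathcal T=\{[Z,\alpha]:1_n^\top Z=0,\ Z^{\star\top}Z\text{ is symmetric}\},$$
and let $\Pi$ be the orthogonal projection onto it. Call $Y$ *aligned* if $Y\in\mathcal T$ and $Z^{\star\top}Z\succeq0$.

The truth is aligned, and so is every $Y_q$ [13]. Indeed, $P=Z^{\star\top}ZQ^\top$ satisfies $\operatorname{tr}P\ge\operatorname{tr}(PO)$ for all $O\in\mathcal O(k)$. Take a singular value decomposition $P=\sum_l\sigma_lu_lv_l^\top$ and $O=\sum_lv_lu_l^\top$. Then $\sum_l\sigma_l\langle u_l,v_l\rangle\ge\sum_l\sigma_l$, which forces $u_l=v_l$ whenever $\sigma_l>0$.

We compare $\hat Y_q$ with the point $\tilde Y$ reached from $Y^\star$ by one Fisher scoring step within $\mathcal T$. Each entry of $\tilde Y-Y^\star$ is a sum of independent variables, and is of order at most $(\log n/n)^{1/2}$. We will show that $\hat Y_q-\tilde Y$ has *Frobenius* norm $O(n^{-1/2}\log n)$ with high probability. The Frobenius norm dominates every row, so the uniform bound of [14] follows from the triangle inequality.

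### 4.2. Asymptotic Theory

**Condition 2 (Edgewise distributions).** The support $\mathcal X=\{x:p(x\mid\theta)>0\}$ does not depend on $\theta$. For $x\in\mathcal X$, the function $\ell(\cdot;x)$ is three times differentiable. For each $b>0$ there are positive constants $\kappa_1(b),\kappa_2(b),\kappa_3(b)$ with
$$\kappa_1(b)\le-\ell''(\theta;x)\le\kappa_2(b),\qquad|\ell'''(\theta;x)|\le\kappa_3(b)\qquad(|\theta|\le b,\ x\in\mathcal X).$$

This is Condition 2(i) of [14]. It covers the Bernoulli, Poisson and fixed-variance Gaussian families with canonical links, and it allows $\ell''$ to depend on $x$. A solution of (3) exists by compactness.

Let $G(Y)$ be the symmetric matrix with zero diagonal and off-diagonal entries $\ell'(\Theta_{ij}(Y);A_{ij})$, and put $E=G(Y^\star)$. The following deterministic inequality drives the analysis.

**Proposition 1.** *Assume Conditions 1 and 2, and fix $b\ge2M_1$. There are constants $c,\rho>0$ such that the following holds for all large $n$ whenever $\|E\|_{\mathrm{op}}\le\rho n$. If $Y\in\mathcal B_b$ is aligned, and $X\in\mathcal T\cap\mathcal B_b$ satisfies $\|X-Y^\star\|_{\mathrm F}\le\rho\sqrt n$, then*
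$$L(Y)\ge L(X)+\langle\nabla L(X),Y-X\rangle+cn\|Y-X\|_{\mathrm F}^2. \tag{4}$$
*In particular, if also $L(Y)\le L(X)$, then*
$$\|Y-X\|_{\mathrm F}\le(cn)^{-1}\|\Pi\nabla L(X)\|_{\mathrm F}. \tag{5}$$

Only $X$ has to be near the truth. We may therefore take $Y=\hat Y_q$ before knowing that it is consistent or stationary.

Define the score and the observed information of node $i$ by
$$s_i=\sum_{j\ne i}E_{ij}w_j^\star,\qquad\Sigma_i(Y)=-\sum_{j\ne i}\ell''(\Theta_{ij}(Y);A_{ij})\,w_jw_j^\top.$$
For a set $\mathcal I$ of $m$ nodes, let $y_{\mathcal I}$ stack the vectors $y_i$, $i\in\mathcal I$. Let $\Sigma_{\mathcal I}(Y)$ be block diagonal with blocks $\Sigma_i(Y)$, $i\in\mathcal I$.

**Theorem 1.** *Assume Conditions 1 and 2, and let the constant $M$ in (3) satisfy $M>M_1$.*

*(i) For every $\varepsilon>0$ there are $C_\varepsilon,N_\varepsilon$ such that, for $n\ge N_\varepsilon$, the following holds with probability at least $1-n^{-\varepsilon}$. The vector $\hat\alpha$ is unique, $\hat Z$ is unique up to $\mathcal O(k)$, $\nabla L(\hat Y)=0$, and*
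$$\|\hat Y_q-Y^\star\|_{2\to\infty}\le C_\varepsilon\sqrt{\frac{\log n}{n}},\qquad\max_i\big\|\hat y_{q,i}-y_i^\star-\Sigma_i(Y^\star)^{-1}s_i\big\|_2\le C_\varepsilon\frac{\log n}{n}. \tag{6}$$

*(ii) For every fixed set $\mathcal I$ of $m$ nodes, as $n\to\infty$,*
$$\Sigma_{\mathcal I}(\hat Y_q)^{1/2}\,(\hat y_{q,\mathcal I}-y^\star_{\mathcal I})\xrightarrow{d}\mathcal N(0,\mathrm I_{m(k+1)}).$$

Theorem 1 contains Theorem 1 of [14], which takes $M\ge2M_1$ and has the rate $n^{-1/2}\log n$. That theorem also assumes sub-Weibull tails for $E_{ij}$. Lemma 2 shows that sub-exponential tails already follow from Condition 2.

**Remark 1 (The diagonal term).** In [14], the sum defining $\Sigma_i$ includes $j=i$, with $A_{ii}=0$. When this term is defined, it is bounded on the feasible set. Our proof of (ii) tolerates any change of order $o_p(n)$ in $\Sigma_i(\hat Y_q)$, so it covers both conventions.

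## 5. Projected Gradient Descent and Its Guarantee

We now turn to Algorithm 1 of [14]. With $J_n=\mathrm I_n-1_n1_n^\top/n$ and $e_i$ the $i$th coordinate vector, put
$$d(Y)=-[J_n\nabla_ZL(Y),\nabla_\alpha L(Y)],\qquad d^{(i)}(Y)=-e_ie_i^\top\nabla L(Y),\qquad L_i(Y)=-\sum_{j\ne i}\ell(\Theta_{ij}(Y);A_{ij}).$$
Fix $\beta\in(0,1)$ and $C_{\mathrm{ls}}>0$. The iteration is $Y^{r+1}=Y^r+\eta_rd(Y^r)$. The step $\eta_r$ is the first of $\eta_{\mathrm{init}},\beta\eta_{\mathrm{init}},\beta^2\eta_{\mathrm{init}},\dots$ for which, at $Y=Y^r$,
$$L(Y+\eta d(Y))\le L(Y)-C_{\mathrm{ls}}n\eta^2\|d(Y)\|_{\mathrm F}^2, \tag{7}$$
$$L_i(Y+\eta d^{(i)}(Y))\le L_i(Y)-C_{\mathrm{ls}}n\eta^2\|d^{(i)}(Y)\|_{\mathrm F}^2\quad\text{for all }i. \tag{8}$$
These are the search rules of [14] with their inner products evaluated. The search also stops if the number of reductions exceeds a budget $R'$.

Let $\operatorname{dist}(X,Y)=\min_{Q\in\mathcal O(k)}\|X-[ZQ,\alpha]\|_{\mathrm F}$, where $Y=[Z,\alpha]$.

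**Condition 3 (Inputs of the algorithm).** For constants $b_0,C_{\mathrm{init}}$ and a deterministic sequence $\zeta_n\to0$:

(i) $Y^0\in\mathcal B_{b_0}$ is centered and $\operatorname{dist}^2(Y^0,Y^\star)\le\zeta_nn$;

(ii) $1/C_{\mathrm{init}}\le n\eta_{\mathrm{init}}\le C_{\mathrm{init}}$;

(iii) $R'\to\infty$ as $n\to\infty$.

The start $Y^0$ may depend on the data. Condition 3 of [14] is the case in which $\zeta_n$ decays polynomially.

**Theorem 2.** *Assume Conditions 1–3 and $M>M_1$. For every $\varepsilon>0$ there are $C>0$, $c_0\in(0,1)$ and $N_\varepsilon$ such that, for $n\ge N_\varepsilon$, with probability at least $1-n^{-\varepsilon}$,*
$$\operatorname{dist}^2(Y^r,\hat Y)\le\|Y^r_q-\hat Y_q\|_{\mathrm F}^2\le C(1-c_0)^r\operatorname{dist}^2(Y^0,\hat Y)\qquad\text{for all }r\ge0.$$

Inequality (4) implies the gradient-dominance condition of Polyak [12], which gives contraction as long as the iterates stay bounded. As in [14], boundedness comes from rule (8). We show that it prevents any nodewise loss $L_i$ from rising more than $o(n)$ above its initial value.

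## 6. Discussion

The proof of Theorem 1 uses only the symmetry and the operator norm of one deterministic inverse, that of the Fisher information restricted to $\mathcal T$. The null space of the information is never identified. Stationarity of the MLE is deduced from the error bound. The noise matrix need only satisfy $\|E\|_{\mathrm{op}}=o(n)$ with high probability, which an elementary moment computation supplies.

The setting is that of [14]: independent edges, a correctly specified model, fixed $k$ and bounded parameters. We do not treat sparse or dependent edges [9], missing entries [8], or a growing number of layers [18]. We also do not revisit the initialization result, Theorem 3 of [14], which supplies a start satisfying Condition 3(i). It would be useful to know how far the present comparison extends when the curvature $\kappa_1$ tends to zero.

---

# Supplementary Material

Sections A–D prove Theorem 1, and Section E proves Theorem 2. Beyond calculus, linear algebra and elementary probability, we use only Hoeffding's inequality and Lyapunov's central limit theorem.

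## A. Preliminaries

Throughout, $n$ is large. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $k$, $M$, the constants in the conditions, and the radius $b$ under discussion. Every radius is at least $2M_1$, so $Y^\star$ is interior to $\mathcal B_b$.

For $X,Y\in\mathcal B_b$, we have $|\Theta_{ij}(Y)|\le b^2+2b$ and
$$|\Theta_{ij}(Y)-\Theta_{ij}(X)|\le(b+1)\big(\|y_i-x_i\|_2+\|y_j-x_j\|_2\big). \tag{A.1}$$
By Condition 1, $\sum_jw_j^\star w_j^{\star\top}$ is block diagonal with blocks $Z^{\star\top}Z^\star$ and $n$. Removing one bounded term gives
$$\sum_{j\ne i}w_j^\star w_j^{\star\top}\succeq cn\,\mathrm I,\qquad\text{and hence}\qquad\Sigma_i(Y^\star)\succeq cn\,\mathrm I. \tag{A.2}$$

The $i$th row of $\nabla L(Y)$ is $-\sum_jG_{ij}(Y)w_j$. Thus $S=-\nabla L(Y^\star)$ has rows $s_i$. The Hessian $H(Y)$ acts by $(H(Y)V)_i=\sum_jH_{ij}(Y)v_j$, where
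$$H_{ii}(Y)=\Sigma_i(Y),\qquad H_{ij}(Y)=-\ell''(\Theta_{ij}(Y);A_{ij})\,w_jw_i^\top-G_{ij}(Y)\operatorname{diag}(1,\dots,1,0)\quad(j\ne i). \tag{A.3}$$
Write $H=H(Y^\star)$ and $F=\mathbb EH$.

On $\mathcal B_b$, the bounds on $\ell''$ and $\ell'''$ make each off-diagonal block $C$-Lipschitz in $(y_i,y_j)$. The same is true of each summand of $\Sigma_i$. Hence, for $Y\in\mathcal B_b$,
$$\begin{gathered}\|H_{ii}(Y)\|_{\mathrm{op}}\le Cn,\qquad|G_{ij}(Y)|+\|H_{ij}(Y)\|_{\mathrm{op}}\le C(1+|E_{ij}|)\quad(j\ne i),\\ \sum_{j=1}^n\|H_{ij}(Y)-H_{ij}\|_{\mathrm{op}}\le Cn\|Y-Y^\star\|_{2\to\infty}.\end{gathered} \tag{A.4}$$
Integrating the last bound along a segment shows that, for $Y^\star+V\in\mathcal B_b$,
$$\nabla L(Y^\star+V)=-S+HV+\mathcal R(V),\qquad\|\mathcal R(V)\|_{2\to\infty}\le Cn\|V\|_{2\to\infty}^2. \tag{A.5}$$

## B. Proof of Proposition 1

**Lemma 1.** *Let $Y\in\mathcal B_b$ be aligned. Let $X\in\mathcal T\cap\mathcal B_b$ satisfy $\|X-Y^\star\|_{\mathrm F}\le\rho_0\sqrt n$, where $\rho_0=M_2/(2M_1)$. Then*
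$$\sum_{i<j}\{\Theta_{ij}(Y)-\Theta_{ij}(X)\}^2\ge cn\|Y-X\|_{\mathrm F}^2.$$

*Proof.* Write $Y=[Z,\alpha]$ and $X=[Z',\alpha']$, and set
$$\Gamma=ZZ^\top-Z'Z'^\top,\qquad P=Z^{\star\top}Z,\qquad P'=Z^{\star\top}Z',\qquad D=P-P'.$$
These matrices are symmetric, and $P\succeq0$. Since $\|Z^\star\|_{\mathrm{op}}\le M_1\sqrt n$, the choice of $\rho_0$ gives $P'\succeq(M_2n/2)\mathrm I$. Direct multiplication shows that
$$Z^{\star\top}\Gamma Z^\star=P^2-P'^2=PD+DP',\qquad(Z-Z')P'=\Gamma Z^\star-ZD.$$

Take the inner product of the first identity with $D$. This gives $(M_2n/2)\|D\|_{\mathrm F}^2\le M_1^2n\|\Gamma\|_{\mathrm F}\|D\|_{\mathrm F}$, so $\|D\|_{\mathrm F}\le C\|\Gamma\|_{\mathrm F}$. (This is the usual perturbation bound for a matrix square root; compare [17].) The second identity and $\|Z\|_{\mathrm{op}}\le b\sqrt n$ then give $\sqrt n\|Z-Z'\|_{\mathrm F}\le C\|\Gamma\|_{\mathrm F}$.

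Put $a=\alpha-\alpha'$. Since $\Gamma1_n=0$,
$$\|\Theta(Y)-\Theta(X)\|_{\mathrm F}^2=\|\Gamma\|_{\mathrm F}^2+2n\|a\|_2^2+2(1_n^\top a)^2\ge cn\|Y-X\|_{\mathrm F}^2.$$
By (A.1), the diagonal contributes at most $C\|Y-X\|_{\mathrm F}^2$ to the left side, and can be discarded for large $n$. ∎

*Proof of Proposition 1.* Let $V=Y-X$, and let $V_Z$ consist of its first $k$ columns. With $w_i$ evaluated at $X$,
$$\Theta_{ij}(Y)-\Theta_{ij}(X)=\langle v_i,w_j\rangle+\langle v_j,w_i\rangle+(V_ZV_Z^\top)_{ij}.$$
Apply strong convexity of $-\ell$ on each edge, with $\kappa_1=\kappa_1(b^2+2b)$, and sum:
$$L(Y)-L(X)\ge\langle\nabla L(X),V\rangle-\tfrac12\operatorname{tr}\{V_Z^\top G(X)V_Z\}+\frac{\kappa_1}2\sum_{i<j}\{\Theta_{ij}(Y)-\Theta_{ij}(X)\}^2.$$
For $\rho\le\rho_0$, Lemma 1 bounds the last term below by $cn\|V\|_{\mathrm F}^2$, with $c$ independent of $\rho$. By (A.1) and the bound on $\ell''$,
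$$\|G(X)\|_{\mathrm{op}}\le\|E\|_{\mathrm{op}}+\|G(X)-E\|_{\mathrm F}\le\|E\|_{\mathrm{op}}+C\sqrt n\|X-Y^\star\|_{\mathrm F}\le C\rho n.$$
The trace term is therefore at most $C\rho n\|V\|_{\mathrm F}^2$ in absolute value. Taking $\rho$ small proves (4). Since $V\in\mathcal T$, (5) follows by Cauchy–Schwarz. ∎

## C. Concentration of the Score

**Lemma 2.** *For $i\ne j$, we have $\mathbb Ee^{tE_{ij}}\le e^{Ct^2}$ when $|t|\le1$. Moreover, $\mathbb EE_{ij}=0$ and $\mathbb EE_{ij}^2=-\mathbb E\ell''(\Theta^\star_{ij};A_{ij})$.*

*Proof.* The likelihood ratio $\Lambda_t=p(A_{ij}\mid\Theta_{ij}^\star+t)/p(A_{ij}\mid\Theta_{ij}^\star)$ has mean one. Taylor's theorem gives
$$tE_{ij}-Ct^2\le\log\Lambda_t\le tE_{ij}\qquad(|t|\le1).$$
The lower bound proves the first claim. For $|t|\le1/2$, the first two $t$-derivatives of $\Lambda_t$ are dominated by $C(1+E_{ij}^2)e^{|E_{ij}|/2}$, which is integrable by the first claim. We may therefore differentiate $\mathbb E\Lambda_t=1$ once and twice at $t=0$, which gives the two identities. ∎

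For random $\xi,a\ge0$, write $\xi\lesssim a$ if for every $\varepsilon>0$ there is $C_\varepsilon$ with $\Pr(\xi>C_\varepsilon a)\le n^{-\varepsilon}$ for all large $n$. The constants and thresholds below are uniform in the node indices. By the union bound, polynomially many such statements hold simultaneously. Let $A_{i\cdot}$ denote the edges at node $i$.

**Lemma 3.** *(a) We have*
$$\|E\|_{2\to\infty}\lesssim\sqrt n,\qquad\|E\|_{\mathrm{op}}\lesssim n^{5/6},\qquad\max_i\|H_{ii}-F_{ii}\|_{\mathrm{op}}\lesssim\sqrt{n\log n}.$$

*(b) If $V\in\mathbb R^{n\times(k+1)}$ is a function of $A_{i\cdot}$, then $|\langle V,S\rangle|\lesssim\sqrt{n\log n}\,\|V\|_{\mathrm F}$, with constants independent of $V$ and $i$. In particular, $\|S\|_{2\to\infty}\lesssim\sqrt{n\log n}$.*

*Proof.* (a) Consider a sum of at most $n$ independent centered variables whose moments of each order are bounded. Its $2q$th moment is at most $C_qn^q$, because a monomial in which some index occurs exactly once has mean zero. By Markov's inequality with large $q$, its absolute value is $\lesssim n^{2/3}$.

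By Lemma 2, this applies to $(E^2)_{il}=\sum_jE_{ij}E_{jl}$ for $l\ne i$, and to $(E^2)_{ii}-\mathbb E(E^2)_{ii}$. Hence $(E^2)_{ii}\lesssim n$, which is the first bound, and
$$\|E\|_{\mathrm{op}}^2\le\max_i\sum_l|(E^2)_{il}|\lesssim n^{5/3}.$$
Each entry of $H_{ii}-F_{ii}$ is a sum of $n-1$ independent, bounded, centered variables. By Hoeffding's inequality, its absolute value exceeds $t$ with probability at most $2e^{-ct^2/n}$. This gives the third bound.

(b) We may assume $\|V\|_{\mathrm F}=1$. Then
$$\langle V,S\rangle=\sum_{j<l}a_{jl}E_{jl},\qquad a_{jl}=\langle v_j,w_l^\star\rangle+\langle v_l,w_j^\star\rangle,\qquad|a_{jl}|\le C,\qquad\sum_{j<l}a_{jl}^2\le Cn.$$
First let $V$ be deterministic, and let $T$ be this sum restricted to any fixed set of edges. With $t=\sqrt{\log n/n}$, Lemma 2 gives $\mathbb Ee^{\pm tT}\le n^C$. Thus $\Pr(|T|>x\sqrt{n\log n})\le2n^{C-x}$. This proves the deterministic case, including the bound on $\|S\|_{2\to\infty}$.

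In general, condition on $A_{i\cdot}$. This fixes $V$, and the preceding bound applies to the sum over edges that avoid $i$. The remaining edges contribute
$$\Big|\langle v_i,s_i\rangle+\sum_jE_{ij}\langle v_j,w_i^\star\rangle\Big|\le\|s_i\|_2+C\|E\|_{2\to\infty}\lesssim\sqrt{n\log n}.\qquad∎$$

## D. Proof of Theorem 1

**Step 1: The scoring step.** By (A.3) and $\mathbb EE=0$,
$$\langle V,FV\rangle=\sum_{i<j}\mathbb E\{-\ell''(\Theta_{ij}^\star;A_{ij})\}\big(\langle v_i,w_j^\star\rangle+\langle v_j,w_i^\star\rangle\big)^2.$$
For $V\in\mathcal T$, apply Lemma 1 with $Y=Y^\star$ and $X=Y^\star+tV$, divide by $t^2$, and let $t\to0$. This gives $\langle V,FV\rangle\ge cn\|V\|_{\mathrm F}^2$.

Let $K$ be the inverse of $\Pi F\Pi$ on $\mathcal T$, extended by zero on $\mathcal T^\perp$. It is deterministic and symmetric, with $\|K\|_{\mathrm{op}}\le C/n$. Define
$$U=KS,\qquad\tilde Y=Y^\star+U\in\mathcal T,\qquad\text{so that}\quad\Pi(FU-S)=0.$$
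If $B$ is a function of $A_{i\cdot}$, then so is $KB$. Lemma 3(b) therefore gives
$$|\langle B,U\rangle|=|\langle KB,S\rangle|\lesssim\sqrt{\log n/n}\,\|B\|_{\mathrm F}.$$

Each coordinate of the three vectors $u_i$, $\sum_{j\ne i}H_{ij}u_j$ and $((H-F)U)_i$ has the form $\langle B,U\rangle$ for such a $B$, because the $i$th block row of $H$ depends only on $A_{i\cdot}$. By (A.4) and Lemma 3(a), the respective norms $\|B\|_{\mathrm F}$ are $1$, $\lesssim\sqrt n$ and $\lesssim\sqrt{n\log n}$. Hence
$$\|U\|_{2\to\infty}\lesssim\sqrt{\frac{\log n}n},\qquad\max_i\Big\|\sum_{j\ne i}H_{ij}u_j\Big\|_2\lesssim\sqrt{\log n},\qquad\|(H-F)U\|_{2\to\infty}\lesssim\log n. \tag{D.1}$$

Fix $\varepsilon>0$. Let $\Omega_n$ be an event of probability at least $1-n^{-\varepsilon}$ on which (D.1), Lemma 3(a) and the bound on $\|S\|_{2\to\infty}$ all hold. Constants may now depend on $\varepsilon$. Steps 2–4 are deterministic on $\Omega_n$. They apply to every solution of (3) and every choice of its Procrustes rotation.

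**Step 2: The MLE is close to $\tilde Y$.** By (A.5) and (D.1),
$$\|\Pi\nabla L(\tilde Y)\|_{\mathrm F}=\|\Pi\{(H-F)U+\mathcal R(U)\}\|_{\mathrm F}\le C\sqrt n\log n.$$
The point $\tilde Y$ is centered, $\|U\|_{2\to\infty}\to0$, and $M>M_1$. So $\tilde Y$ is feasible, and $L(\hat Y_q)\le L(\tilde Y)$. Also $\|U\|_{\mathrm F}=o(\sqrt n)$ and $\|E\|_{\mathrm{op}}=o(n)$. Thus (5) applies with $b=2M$, $X=\tilde Y$ and $Y=\hat Y_q$. Writing $\Delta=\hat Y_q-Y^\star$, with rows $\delta_i$, we obtain
$$\|\Delta-U\|_{\mathrm F}\le C\frac{\log n}{\sqrt n},\qquad\text{and hence}\qquad\|\Delta\|_{2\to\infty}\le C\frac{\log n}{\sqrt n}. \tag{D.2}$$

**Step 3: Stationarity and uniqueness.** By (D.2), both inequality constraints in (3) are strict at $\hat Y_q$. The recentering map (2) is continuous, preserves $L$, and fixes $\hat Y_q$. It therefore sends a neighborhood of $\hat Y_q$ in $\mathbb R^{n\times(k+1)}$ into the feasible set. So $\hat Y_q$ is an unconstrained local minimizer, and $\nabla L$ vanishes at $\hat Y_q$ and at all its rotations.

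Let $\hat Y'$ be another solution. By (D.2), $\|\Delta\|_{\mathrm F}\le C\log n$, so (5) applies with $X=\hat Y_q$ and $Y=\hat Y'_q$. It gives $\hat Y_q'=\hat Y_q$, which is the asserted uniqueness.

**Step 4: The row-wise expansion.** By (A.5), the $i$th row of $\nabla L(\hat Y_q)=0$ reads
$$H_{ii}\delta_i-s_i=-\sum_{j\ne i}H_{ij}u_j-\sum_{j\ne i}H_{ij}(\delta_j-u_j)-\mathcal R(\Delta)_i.$$
The first sum is bounded by (D.1). Since $\sum_{j\ne i}\|H_{ij}\|_{\mathrm{op}}^2\le Cn$, Cauchy–Schwarz bounds the second by $C\sqrt n\|\Delta-U\|_{\mathrm F}\le C\log n$. Therefore
$$\max_i\|H_{ii}\delta_i-s_i\|_2\le C\log n+Cn\|\Delta\|_{2\to\infty}^2. \tag{D.3}$$

By (D.2), the right side is at most $C\log^2n$. Together with (A.2) and $\|s_i\|_2\le C\sqrt{n\log n}$, this gives the first bound in (6). Substituting that bound into (D.3) gives the second, since $H_{ii}=\Sigma_i(Y^\star)$. Part (i) is proved.

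**Step 5: Normality.** By Lemma 2, $s_i$ has mean zero and covariance $F_{ii}$. The eigenvalues of $F_{ii}/n$ lie in $[c,C]$, so $s_i=O_p(\sqrt n)$. By Lemma 3(a), (A.4) and (6), both $H_{ii}$ and $\Sigma_i(\hat Y_q)$ equal $F_{ii}+o_p(n)$. Inversion and square root are uniformly continuous on compact sets of positive definite matrices. Hence (6) gives
$$\Sigma_i(\hat Y_q)^{1/2}\delta_i=F_{ii}^{-1/2}s_i+o_p(1)=\sum_{j\notin\mathcal I}E_{ij}F_{ii}^{-1/2}w_j^\star+o_p(1),\qquad i\in\mathcal I.$$

The $m$ sums on the right involve disjoint sets of edges, so they are independent. Each has independent centered summands and covariance $\mathrm I_{k+1}+O(1/n)$. By Lemma 2, the third absolute moments of its summands add up to $O(n^{-1/2})$. Lyapunov's theorem shows that each sum converges in law to $\mathcal N(0,\mathrm I_{k+1})$, which proves (ii). ∎

## E. Proof of Theorem 2

We work on $\Omega_n$, where the argument is deterministic. Fix $b\ge\max\{b_0,2M\}$, to be chosen in Step 3. Constants may depend on $b$, $\beta$ and $C_{\mathrm{ls}}$ unless stated otherwise. Terms $o(\cdot)$ refer to $n\to\infty$ with $b$ fixed, uniformly in the node and the iteration. All iterates are centered.

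**Step 1: The line search.** The gradient of $L_i$ has $j$th row $-G_{ij}(Y)w_i$ for $j\ne i$, and its $i$th row is that of $\nabla L$. By (A.4) and $\|E\|_{2\to\infty}\le C\sqrt n$, the following bounds hold for $X,Y$ in any fixed ball, with $C$ depending on its radius:
$$\begin{gathered}\|\nabla L(Y)\|_{2\to\infty}\le Cn,\qquad\|H(Y)\|_{\mathrm{op}}\le\max_i\sum_j\|H_{ij}(Y)\|_{\mathrm{op}}\le Cn,\\ |L_i(Y)-L_i(X)|\le C\big(n\|y_i-x_i\|_2+\sqrt n\|Y-X\|_{\mathrm F}\big).\end{gathered} \tag{E.1}$$

Let $Y\in\mathcal B_b$ and $\eta\le\eta_{\mathrm{init}}$. By the first bound, all trial points in (7) and (8) lie in $\mathcal B_{b'}$ for a constant $b'\ge b$. For $V=d(Y)$ or $V=d^{(i)}(Y)$, we have $\langle\nabla L(Y),V\rangle=-\|V\|_{\mathrm F}^2$. The second bound then gives
$$L(Y+\eta V)-L(Y)\le-(\eta-Cn\eta^2)\|V\|_{\mathrm F}^2.$$
Moving only row $i$ changes $L$ and $L_i$ by the same amount. So both rules hold once $n\eta\le1/(C+C_{\mathrm{ls}})$. The search therefore succeeds after a bounded number of reductions, which is less than $R'$ for large $n$, and it returns a step with $n\eta\ge c$.

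**Step 2: Contraction while the iterates are bounded.** Put $g(Y)=L(Y)-L(\hat Y)$. For centered $Y\in\mathcal B_{b'}$,
$$cn\|Y_q-\hat Y_q\|_{\mathrm F}^2\le g(Y)\le Cn\operatorname{dist}^2(Y,\hat Y),\qquad\|\nabla L(Y)\|_{\mathrm F}\le Cn\operatorname{dist}(Y,\hat Y). \tag{E.2}$$
The lower bound is (4) at $X=\hat Y_q$. The upper bounds follow from (E.1), because $\nabla L$ vanishes at every rotation of $\hat Y$.

By Condition 3 and (D.2), $g(Y^0)=o(n^2)$. Consequently, for centered $Y\in\mathcal B_{b'}$,
$$g(Y)\le g(Y^0)\quad\Longrightarrow\quad\|Y_q-Y^\star\|_{\mathrm F}=o(\sqrt n). \tag{E.3}$$
For such $Y$, we may apply (4) at $X=Y_q$ and evaluate it at $\hat Y_q$. The difference $V=\hat Y_q-Y_q$ is centered, and $\|d(Y_q)\|_{\mathrm F}=\|d(Y)\|_{\mathrm F}$. Therefore
$$g(Y)\le\|d(Y)\|_{\mathrm F}\|V\|_{\mathrm F}-cn\|V\|_{\mathrm F}^2\le\frac{\|d(Y)\|_{\mathrm F}^2}{4cn}.$$
Combine this with (7) and $n\eta_t\ge c$. There is $c_0\in(0,1)$ such that, if $Y^0,\dots,Y^r\in\mathcal B_b$, then
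$$g(Y^{t+1})\le(1-c_0)\,g(Y^t)\qquad(0\le t\le r). \tag{E.4}$$

**Step 3: The iterates remain bounded.** Suppose $Y^0,\dots,Y^r\in\mathcal B_b$. Fix a node $i$ and $t\le r$. The $i$th rows of $Y^{t+1}$ and $Y^t+\eta_td^{(i)}(Y^t)$ differ only by the centering term, whose norm is at most $\eta_t\|\nabla L(Y^t)\|_{\mathrm F}/\sqrt n$. The two matrices differ by at most $2\eta_t\|\nabla L(Y^t)\|_{\mathrm F}$ in Frobenius norm. By (8), (E.1) and (E.2),
$$L_i(Y^{t+1})-L_i(Y^t)\le C\sqrt n\,\eta_t\|\nabla L(Y^t)\|_{\mathrm F}\le C\sqrt{g(Y^t)}.$$
Summing with (E.4) gives
$$L_i(Y^{r+1})\le L_i(Y^0)+o(n)\le L_i(Y^\star)+C_0n+o(n).$$
Here $C_0$ comes from (E.1) on the ball of radius $\max\{b_0,2M\}$, so it does not depend on $b$.

Let $f_i(y)$ be the change in $L_i$ when the $i$th row of $Y^\star$ is replaced by $y$. Take $y^+$ to be the $i$th row of $Y^{r+1}_q$. By (E.1) and (E.3), replacing the other rows of $Y_q^{r+1}$ by their true values changes $L_i$ by $o(n)$. Hence $f_i(y^+)\le(C_0+1)n$.

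The function $f_i$ is convex on $\mathbb R^{k+1}$ and vanishes at $y_i^\star$, where its gradient is $-s_i=o(n)$. By (A.2) and Condition 2, its Hessian is at least $4c_1n\,\mathrm I$ within unit distance of $y_i^\star$, for some $c_1>0$ independent of $b$. Thus $f_i\ge c_1n$ on the unit sphere about $y_i^\star$. By convexity, $f_i(y)\ge c_1n\|y-y_i^\star\|_2$ outside that sphere. It follows that
$$\|y^+\|_2\le b_1:=2M+1+(C_0+1)/c_1.$$

The constant $b_1$ does not depend on $b$, so we may choose $b=\max\{b_0,b_1\}$. Alignment preserves row norms, and therefore $Y^{r+1}\in\mathcal B_b$. By induction, (E.4) holds at every iteration. The theorem now follows from (E.2). ∎
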